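# Agnostic Private Density Estimation for GMMs in Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the running time of agnostic density estimation for mixtures of $k$ unrestricted Gaussians in $\mathbb R^d$. For every fixed $k$, we give a differentially private algorithm with total variation error $(2+\gamma)\mathrm{OPT}+\alpha$ that runs in time $d^{\mathrm{poly}(\log(1/\alpha)/\gamma)}$. With other parameters, it has error $2\,\mathrm{OPT}+\alpha$ and runs in time $d^{\mathrm{poly}(k/\alpha)}$. To our knowledge, all earlier learners with error $O(\mathrm{OPT})+\alpha$ took time exponential in $d$, even without privacy.

The algorithm estimates a smoothed version of the data distribution and undoes the smoothing with an operator of norm close to one. We show that a component missed by this procedure either has been paid for by the corruption or leaves a trace from which it can be located.

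## 1 Introduction

In density estimation, a learner receives independent samples from a distribution $g$ and must approximate $g$ in total variation distance. A model class rarely contains $g$ exactly, so one asks the learner to compete with the best member of the class.

**Definition 1.1 (Agnostic learning).** An algorithm is a $C$-agnostic learner for a class $\mathcal F$ if, for every distribution $g$, its output satisfies $d_{TV}(\hat f,g)\le C\cdot \mathrm{OPT}+\alpha$ with probability at least $1-\beta$. Here $\mathrm{OPT}=\inf_{f\in\mathcal F}d_{TV}(f,g)$.

We consider the class $k\text{-mix}(\mathcal G_d)$ of Gaussian mixture models (GMMs) with $k$ components in $\mathbb R^d$. The weights, means and positive definite covariances are arbitrary.

### 1.1 The cost of learning GMMs agnostically

Afzali, Ashtiani and Liaw (2024b) proved that GMMs have a private 21-agnostic learner with polynomial sample complexity. Their method, list global stability, builds exponentially long lists that contain a fine approximation of the whole mixture. They note that it is inefficient, and that efficient learning is open even without privacy. Afzali et al. (2026) have since shown that every agnostically learnable class is privately agnostically learnable. That reduction needs a non-private agnostic learner, and the known ones for GMMs take time exponential in $d$ (Ashtiani et al., 2020).

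The known efficient algorithms do not meet Definition 1.1 for any constant $C$. For fixed $k$, Bakshi et al. (2022) obtain error $\mathrm{OPT}^{c_k}$ with a small $c_k>0$. Liu and Moitra (2022) lose only polylogarithmic factors in $1/\mathrm{OPT}$, under assumptions on the mixture. Chen and Kalavasis (2026) achieve time $d^{\mathrm{poly}(1/w_{\min})\log(1/\alpha)}$ for uncorrupted samples, where $w_{\min}$ is the smallest weight.

Fully polynomial time is unlikely. In the statistical query model, error $O(\mathrm{OPT})$ requires complexity $d^{\log^{\Omega(1)}(1/\mathrm{OPT})}$ already for one Gaussian, and $k$ components require $d^{\Omega(k)}$ (Diakonikolas, Kane and Stewart, 2017). This leaves the following question.

> Can unrestricted GMMs with a fixed number of components be learned agnostically, and privately, in quasi-polynomial time?

### 1.2 Our contributions

We answer this question affirmatively.

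**Theorem 1.2 (Main theorem).** Let $d\ge2$, $\alpha,\gamma\in(0,1/4)$ and $\beta,\varepsilon,\delta\in(0,1)$. There is an $(\varepsilon,\delta)$-differentially private algorithm with the following guarantee. Given samples from any distribution $g$, it outputs a distribution $\hat f$ such that, for each $f\in k\text{-mix}(\mathcal G_d)$, with probability at least $1-\beta$,
$$d_{TV}(\hat f,f)\le(1+\gamma)\,d_{TV}(g,f)+\alpha .$$
Its running time and sample complexity are $d^{\Lambda}\cdot\mathrm{poly}(1/\varepsilon,\log(1/\delta\beta))$, where
$$\Lambda=\big(\log(1/\alpha)/\gamma\big)^{2^{O(k)}}.$$
The statement also holds with $\gamma=0$ and $\Lambda=(k/\alpha)^{O(1)}$.

By the triangle inequality, the two versions are $(2+\gamma)$-agnostic and 2-agnostic learners. The constant $1$ in the theorem cannot be lowered, as one sees by taking $g$ to be the average of two members of the class. The factor $2$ is the limit for agnostic density estimation over general classes, regardless of running time (Chan et al., 2014b; Bousquet, Kane and Moran, 2019). For fixed $k$ and $\gamma$, the running time matches the statistical query lower bound up to the power of $\log(1/\alpha)$.

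The learner is improper. Its output can be sampled, and evaluated up to its normalizing constant, within the stated time, but it is not a GMM. It also uses more samples than the exponential-time learners.

The proof has three parts.

1. **Learning near a known Gaussian.** Smoothing contracts total variation, so it does not amplify corruption. We estimate the smoothed distribution from low-degree moments and extrapolate back to zero noise. This misses components that are very thin in some direction. Such a component is either cancelled by an equal amount of corruption, or it reveals its thin direction.
2. **Finding the reference Gaussians.** We keep a short list of very coarse approximations to the components. We extend it by list decoding only the points that it does not yet explain, which lets us reach components of tiny weight.
3. **Privacy.** We combine independent estimates by a noisy pointwise trimmed mean and learn again from synthetic samples.

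Afzali, Ashtiani and Liaw (2024b) point out that OPT cannot be estimated, so the algorithm cannot tell when its estimate is good. Selecting among candidates would lose a constant factor. We instead show that almost all iterations are good, and return a random one.

### 1.3 Paper organization

Section 2 fixes notation. Section 3 reduces private learning to non-private learning. Section 4 treats mixtures near a known Gaussian. Section 5 removes that assumption and proves Theorem 1.2. Section 6 discusses related work and the origins of the techniques.

## 2 Preliminaries

We identify a measure with its density when it has one. For a signed measure $\nu$, let $\nu_+$ be its positive part and $\|\nu\|$ the mass of $|\nu|$. Put
$$d_{TV}(\nu,\nu')=\max\{\|(\nu-\nu')_+\|,\|(\nu'-\nu)_+\|\}.$$
If $q\ge0$ is nonzero and $f$ is a distribution, then
$$d_{TV}(q/\|q\|,f)\le d_{TV}(q,f).\tag{2.1}$$
Indeed, scaling $q$ up shrinks $(f-q)_+$, and scaling it down shrinks $(q-f)_+$.

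A draw from a measure $g\ge 0$ with $\|g\|\le1$ is blank with probability $1-\|g\|$. The empirical measure $\hat g$ of $n$ draws gives mass $1/n$ to each non-blank draw.

A polynomial $h$ of degree $D$ in Gaussian variables satisfies $\|h\|_p\le(p-1)^{D/2}\|h\|_2$ for $p\ge2$, and hence $\|h\|_2\le3^D\|h\|_1$ (Janson, 1997). For $D=2$ we also use
$$\Pr\big[|h|>O(t)\|h\|_2\big]\le e^{-t}\quad(t\ge1),\qquad \Pr[|h|\le t]=O\big(\sqrt{t/\|h\|_2}\big)\quad(t>0).\tag{2.2}$$
The first bound follows from the moment inequality. The second is due to Carbery and Wright (2001).

**Definition 2.1 (Spread and thickness).** Given Gaussians $F,G$, choose coordinates in which $G=\mathcal N(0,I)$ and $F=\mathcal N(\mu,\Sigma)$. Set
$$\mathrm{sp}(F|G)=|\mu|^2+\|\Sigma-I\|_F^2,\qquad \mathrm{th}(F|G)=\sqrt{\lambda_{\min}(\Sigma)}.$$

The next lemma is proved in Appendix A.

**Lemma 2.2.** Let $F,G$ be Gaussians and $R\ge2$.

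1. If $\mathrm{KL}(F\|G)\le R$, then $\mathrm{sp}(F|G)=O(R^2)$ and $\mathrm{th}(F|G)\ge e^{-O(R)}$. If $\mathrm{sp}(F|G)\le R$ and $\mathrm{th}(F|G)\ge e^{-R}$, then $\mathrm{KL}(F\|G)=O(R^2)$.
2. If $\mathrm{KL}(F\|G)\le R$ and $t\ge1$, then $F(\{F>e^{O(Rt)}G\})\le e^{-t}$.
3. If $F(\{F\le e^RG\})\ge1/R$, then $\mathrm{KL}(F\|G)=O(R^3)$.
4. $\|F-G\|=O(\sqrt{\mathrm{sp}(F|G)})$.

We use one algorithm as a black box.

**Theorem 2.3 (Theorem 1.4 of Ivkov and Kothari, 2022).** Let $n\ge d^{\mathrm{poly}(1/a)}$. Let $Y$ be obtained from $n$ independent samples of $\mathcal N(\mu,\Sigma)$ by adversarially replacing at most $(1-a)n$ of them. An algorithm running in time $n^{\mathrm{poly}(1/a)}$ on $Y$ outputs $2^{\mathrm{poly}(1/a)}$ pairs $(\hat\mu,\hat\Sigma)$. With probability at least $0.99$, one of them satisfies, for $\Delta=\mathrm{poly}(1/a)$,
$$(\hat\mu-\mu)(\hat\mu-\mu)^\top\preceq\Delta(\hat\Sigma+\Sigma),\qquad \Delta^{-1}\Sigma\preceq\hat\Sigma\preceq\Delta\Sigma,\qquad\|\hat\Sigma^{-1/2}\Sigma\hat\Sigma^{-1/2}-I\|_F\le\Delta .$$

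Running times count operations on real numbers, including standard functions and Gaussian sampling. We suppress the polynomial dependence on bit complexity in Theorem 2.3 and in linear programming.

### 2.1 Differential privacy

An algorithm $\mathcal M$ is $(\varepsilon,\delta)$-differentially private (DP) if $\Pr[\mathcal M(S)\in A]\le e^\varepsilon\Pr[\mathcal M(S')\in A]+\delta$ for all events $A$ and all data sets $S,S'$ differing in one entry (Dwork et al., 2006). The parameters add under composition and are preserved by post-processing.

**Lemma 2.4 (Geng et al., 2020).** Let $Z\sim\mathrm{TLap}(\varepsilon,\delta)$ have density proportional to $e^{-\varepsilon|z|}$ on $|z|\le\varepsilon^{-1}\log(1+\frac{e^\varepsilon-1}{2\delta})$. Adding $Z$ to a statistic of sensitivity one is $(\varepsilon,\delta)$-DP.

### 2.2 Parameters

Sections 4 and 5 use an integer precision parameter $P$, and $\xi=e^{-P}$. Let $C_0$ be a large absolute constant. We treat two regimes together:

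- the *multiplicative* regime, with $P\ge2^{C_0k}$, $L=k+1$ and $\chi=0$;
- the *additive* regime, with $P\ge C_0k$, $L=0$ and $\chi=1$.

Here $L$ counts the scales used by the algorithm, and $\chi$ switches on an additive error term.

A quantity is *moderate* if it is at most $P^{2^{O(L+1)}}$. We write $\mathrm{negl}$ for a moderate multiple of $\xi$, and call such a quantity *negligible*. An algorithm is *efficient* if its time and sample size are $d^{\text{moderate}}$.

All implied constants are absolute and independent of $C_0$. We take $C_0$ so large that every moderate quantity below is at most $e^{P/4}$.

## 3 From explicit estimates to agnostic private density estimation

**Definition 3.1.** A function $q$ is *$H$-explicit* if it comes with a procedure for evaluating it and with a Gaussian mixture $Q$ such that $0\le q\le HQ$.

One step of rejection sampling from $Q$ gives an exact draw, possibly blank, from $q/H$.

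**Theorem 3.2.** Let $0<\gamma\le1/8$. Suppose $\mathcal A$ takes $m$ samples and always returns an $H$-explicit function $q$. Suppose that for every $g$ and every $f\in\mathcal F$, with probability at least $1-\gamma/2$,
$$d_{TV}(q,f)\le(1+\gamma)d_{TV}(g,f)+\alpha.$$
Then there is an $(\varepsilon,\delta)$-DP algorithm whose output is a distribution within $(1+O(\gamma))d_{TV}(g,f)+O(\alpha)$ of $f$, with probability at least $1-\beta$. It uses $\mathrm{poly}(m,H,1/\alpha,1/\gamma,1/\varepsilon,\log(1/\delta\beta))$ runs of $\mathcal A$, evaluations and draws.

We first describe the aggregation rule. Let $q_1,\dots,q_T$ be $H$-explicit, with average $\bar q$. Let $Z$ be a random variable with $|Z|\le\gamma T$, and let $Y$ be independent and uniform on $[2\gamma T,(1-2\gamma)T]$. Define
$$\omega(j)=\Pr[j+Z>Y],\qquad \Psi(x)=\int_0^\infty\omega\big(\#\{t:q_t(x)>y\}\big)\,dy .$$
The value $\Psi(x)$ is computed by sorting the numbers $q_t(x)$. From the definition,
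$$\omega(j)\le\frac{(j-\gamma T)_+}{(1-4\gamma)T},\qquad 1-\omega(j)\le\frac{(T-j-\gamma T)_+}{(1-4\gamma)T}.\tag{3.1}$$
In particular, $\Psi\le2\bar q$.

> **Algorithm 1: Private learning from explicit estimates**
>
> 1. Set $T_0=\lceil6\gamma^{-1}\log(3/\beta)\rceil$, $N=\lceil32HmT_0/\alpha\rceil$, $\varepsilon'=\varepsilon/N$ and $\delta'=\delta/(NT)$. Here $T\ge T_0$ is the least integer for which $Z\sim\mathrm{TLap}(\varepsilon',\delta')$ satisfies $|Z|\le\gamma T$.
> 2. Run $\mathcal A$ on $T$ disjoint batches and form $\Psi$.
> 3. Make $N$ independent trials. In each, pick $t$ uniformly, draw $x$ from $q_t/H$, and keep it with probability $\Psi(x)/(4\bar q(x))$.
> 4. If fewer than $mT_0$ points are kept, return $\mathcal N(0,I)$. Otherwise run $\mathcal A$ on $T_0$ disjoint batches of kept points, and aggregate the results into $\Psi_0$ using $Z=0$. Return the normalization of $\Psi_0+\alpha\,\mathcal N(0,I)$.

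**Proof of Theorem 3.2.**

*Utility analysis.* Let $\eta=d_{TV}(g,f)$. Call $t$ good if $q_t$ meets the guarantee of $\mathcal A$. By the Chernoff bound, at most $\gamma T$ indices are bad, except with probability $\beta/3$. Pointwise, $\Psi-f=\int_f^\infty\omega\,dy-\int_0^f(1-\omega)\,dy$. So (3.1) gives
$$(\Psi-f)_+\le\frac{\sum_{t\text{ good}}(q_t-f)_+}{(1-4\gamma)T},\qquad(f-\Psi)_+\le\frac{\sum_{t\text{ good}}(f-q_t)_+}{(1-4\gamma)T}.$$
Hence $d_{TV}(\Psi,f)\le\eta_1:=((1+\gamma)\eta+\alpha)/(1-4\gamma)$.

If $\eta_1\ge1-\alpha$, every distribution satisfies the claimed bound. Otherwise $\|\Psi\|\ge\alpha$. Each trial is a draw from $\Psi/(4H)$, so at least $mT_0$ points are kept, except with probability $\beta/3$. They are independent samples from $\Psi/\|\Psi\|$, which is within $\eta_1$ of $f$ by (2.1). Repeating the argument for $\Psi_0$ gives the bound.

*Privacy analysis.* Fix the coins of $\mathcal A$. Changing one record changes one $q_t$, and so changes every count by at most one. Let $\Psi'$ be the new aggregate. Lemma 2.4 and $\omega(0)=0$ give
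$$\Psi\le e^{\varepsilon'}\Psi'+\delta'\max_tq_t.$$
Let $\pi,\pi'$ be the two laws of a trial. For $A\subseteq\mathbb R^d$ we get $\pi(A)\le e^{\varepsilon'}\pi'(A)+T\delta'/4$, and symmetrically.

The blank outcome $\bot$ has probability at least $1/2$ under both laws. Therefore
$$\pi(\bot)-\pi'(\bot)\le(e^{\varepsilon'}-1)\pi(\mathbb R^d)+T\delta'/4\le(e^{\varepsilon'}-1)\pi'(\bot)+T\delta'/4 .$$
So each trial is $(\varepsilon',T\delta')$-DP. The $N$ trials together are $(\varepsilon,\delta)$-DP, and Step 4 is post-processing. ∎

## 4 Learning mixtures near a known Gaussian

In this section a Gaussian $\Gamma$ is given. We use coordinates in which it is standard, and $\|\cdot\|_p$ is the norm of $L_p(\Gamma)$. For a subspace $W$, write $x=(x_W,x_\perp)$.

For a Gaussian $F$, let $\mathrm{th}_W(F)$ be the least conditional standard deviation of $b\cdot x$ given $x_W$, over unit vectors $b\perp W$. It is infinite if $W=\mathbb R^d$.

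**Theorem 4.1.** Let $R\ge P$ be a moderate integer, and put $\theta_0=R^{-10}$ and $\theta_{m+1}=\theta_m^{30}$. An efficient algorithm takes $\Gamma$, $R$ and draws from a measure $g$, and returns a subspace $W$ of moderate dimension and a signed measure $\hat f$, with the following guarantee.

Suppose $g=e+\sum_{i\le k}g_i$, where $e\ge0$, $0\le g_i\le w_iF_i$, $\sum_iw_i\le1$, and each $F_i$ is a Gaussian with $\mathrm{KL}(F_i\|\Gamma)\le R$. Then, with probability at least $1-2/R^2$:

1. $\|\hat f/\Gamma\|_2\le 6e^{R^3}/\xi$, and $\int\hat f$ is within $\xi$ of $\|g\|$.
2. For all disjoint $I,J\subseteq[k]$ such that $\mathrm{th}_W(F_i)<\theta_L$ for every $i\in J$,
$$\Big\|\hat f-\sum_{i\in I}w_iF_i\Big\|+\sum_{i\in J}\|g_i\|\le\Big(1+O\big(\tfrac1P\big)\Big)\Big(\|e\|+\sum_{i\notin I\cup J}\|g_i\|+\sum_{i\in I}(w_i-\|g_i\|)\Big)+O\Big(\frac{\chi\|g\|}P\Big)+\mathrm{negl}.$$

The sum over $J$ is on the left. Thus the mass of the thin components and the estimation error are charged to the same corruption budget.

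The algorithm repeats three steps, treated in the next three subsections.

**Step I.** Estimate a smoothed version of $g$, using a histogram on $W$ and polynomials on $W^\perp$.

**Step II.** Undo the smoothing at several resolutions.

**Step III.** Add to $W$ the directions that matter most for the differences between resolutions.

### 4.1 Estimating the smoothed distribution

Let $r=\dim W$ and fix an orthonormal basis of $W$. Cut each of its axes into $M$ intervals of equal Gaussian mass. This divides $\mathbb R^d$ into $M^r$ *cells*. Let $\mathcal P_D$ be the space of functions that, on each cell, are polynomials of degree at most $D$ in $x_\perp$. Let $\Pi_D$ be the orthogonal projection onto it. We have
$$\dim\mathcal P_D\le M^r(d+1)^D,\qquad\|h\|_2\le3^DM^{r/2}\|h\|_1\quad(h\in\mathcal P_D).\tag{4.1}$$

We use two Markov operators. The operator $\mathsf C$ resamples $x_W$ from $\Gamma$ conditioned on its cell. For $|\rho|\le1$, the operator $U_\rho$ replaces $x_\perp$ by $\rho x_\perp+\sqrt{1-\rho^2}\,y$, where $y$ is standard Gaussian. They commute and are self-adjoint on $L_2(\Gamma)$, so they act in the same way on a function $h$ and on the measure $h\Gamma$. The operator $U_\rho$ multiplies Hermite polynomials of degree $j$ in $x_\perp$ by $\rho^j$.

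Throughout, $r,D,\log M$ and $\log B\ge 0$ are moderate. If $0\le g_0\le g$, the analysis marks each draw $x$ with probability $(dg_0/dg)(x)$. The marked draws form an empirical measure $\hat g_0\le\hat g$ of $g_0$.

**Lemma 4.2 (Filter).** An efficient algorithm assigns weights $\phi\in[0,1]$ to $n$ draws from $g$, for any sufficiently large $n=d^{\text{moderate}}$. For each fixed $0\le g_0\le\min(g,B\Gamma)$, with probability $1-O(\xi)$,
$$\|(1-\phi)\hat g_0\|\le4\xi,\qquad\Big|\int h\,d(\phi\hat g)\Big|\le\frac{2B}\xi\|h\|_1\quad\text{for all }h\in\mathcal P_D .$$

*Proof.* Let $0\le\nu\le B\Gamma$ have mass at most one, and let $\Phi$ be 3-Lipschitz with $\Phi(0)=0$. Symmetrization and the contraction inequality give
$$\mathbb E\sup_{h\in\mathcal P_D,\ \|h\|_2\le2}\Big|\int\Phi(h)\,d(\hat\nu-\nu)\Big|=O\Big(\sqrt{B\dim\mathcal P_D/n}\Big).\tag{4.2}$$
By Markov's inequality, for our $n$ the supremum is at most $\xi3^{-D}M^{-r/2}$ with probability $1-\xi$.

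The algorithm draws $n$ points from $\Gamma$, with empirical measure $\hat\Gamma$. Applying (4.1) and (4.2) with $\Phi=|\cdot|$, we may assume that for all $h\in\mathcal P_D$,
$$\tfrac12\|h\|_1\le\int|h|\,d\hat\Gamma\le2\|h\|_1,\qquad\int|h|\,d\hat g_0\le2B\|h\|_1 .$$
Let $\|\nu\|_*=\sup\{\int h\,d\nu:h\in\mathcal P_D,\ \int|h|\,d\hat\Gamma\le1\}$. Choose $\phi$ to minimize
$$\|(1-\phi)\hat g\|+(\xi/B)\,\|\phi\hat g\|_* .$$
After dualizing the supremum, this is a linear program.

Comparison with $\phi=0$ gives $\|\phi\hat g\|_*\le B/\xi$, which proves the second claim. Next, raise $\phi$ to $1$ on the marked points. This lowers the first term by $\|(1-\phi)\hat g_0\|$. It raises the second by at most $4\xi$, since $\|\nu\|_*\le4B$ whenever $0\le\nu\le\hat g_0$. Optimality gives the first claim. ∎

The points that survive the filter may still be far from Gaussian, and all we know about the unmarked ones is that their weights are nonnegative. To use this, we approximate test functions by squares.

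**Lemma 4.3 (Square roots).** Let $K=U_\rho\mathsf C$ and $\sigma=\sqrt{1-\rho^2}>0$. Let $\psi$ take values in $[0,1]$ and put $u=K\psi+1/P$. If $j\ge1$ is an integer and $D\ge32(jP/\sigma)^2$, then $\|\sqrt u-\Pi_D\sqrt u\|_2\le2^{1-j}$.

*Proof.* Work on one cell, where $u=U_\rho\psi'+1/P$ for a $[0,1]$-valued function $\psi'$ of $x_\perp$. Let $\mathrm{He}_i$ be the Hermite tensor of order $i\ge1$. Gaussian integration by parts gives
$$\nabla^iu(x)=(\rho/\sigma)^i\,\mathbb E_y[\psi'(\rho x+\sigma y)\mathrm{He}_i(y)].$$
By Bessel's inequality, $\|\nabla^iu(x)\|_F\le\sqrt{i!}\,\sigma^{-i}$ for every $x$. The chain rule gives
$$\frac{\nabla^j\sqrt u}{j!}=\sum_{m=1}^j\binom{1/2}mu^{1/2-m}\sum_{\substack{i_1+\dots+i_m=j\\ i_1,\dots,i_m\ge1}}\mathrm{Sym}\Big(\frac{\nabla^{i_1}u}{i_1!}\otimes\dots\otimes\frac{\nabla^{i_m}u}{i_m!}\Big).$$
There are $2^{j-1}$ terms. Each has Frobenius norm at most $(P/\sigma)^j$, because $u\ge1/P$ and symmetrization does not increase the norm. So $\|\nabla^j\sqrt u\|_F\le(2jP/\sigma)^j$ everywhere.

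Let $a_i$ be the degree-$i$ Hermite part of $\sqrt u$. Then
$$\mathbb E\|\nabla^j\sqrt u\|_F^2=\sum_ii(i-1)\cdots(i-j+1)\|a_i\|_2^2\ge(D/2)^j\sum_{i>D}\|a_i\|_2^2 .$$
The last sum is therefore at most $4^{-j}$. ∎

**Lemma 4.4 (Smoothing from samples).** Let $K,\sigma$ be as above, with $1/\sigma$ moderate. There is a degree $D=\mathrm{poly}(P,\log B,1/\sigma)$, independent of $r$ and $M$, and an efficient algorithm that returns $p\in\mathcal P_D$ with the following property. For each fixed $0\le g_0\le\min(g,B\Gamma)$, with probability $1-O(\xi)$, we have $\|p\|_2\le3B/\xi$, $\big|\int p\,d\Gamma-\|g\|\big|\le\xi$, and
$$\|p\Gamma-Kg_0\|\le(1+2/P)\|g-g_0\|+O(\xi).$$

*Proof.* Run the filter. Compute $\bar p\in\mathcal P_D$ such that $\int h\bar p\,d\Gamma=\int h\,d(\phi\hat g)$ for all $h\in\mathcal P_D$. Return
$$p=K\bar p+\|(1-\phi)\hat g\|.$$
Lemma 4.2 gives $\|\bar p\|_2\le2B/\xi$. Also $\int p\,d\Gamma=\|\hat g\|$, which is within $\xi$ of $\|g\|$ with probability $1-\xi$.

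Let $\psi$ be any $[0,1]$-valued function, $u=K\psi+1/P$ and $h=\Pi_{D/2}\sqrt u$. By Lemma 4.3 and the bound $\|u-\Pi_Du\|_2\le|\rho|^D$, we can choose $D$ so that $\|h-\sqrt u\|_2$ and $\|u-\Pi_Du\|_2$ are at most $\xi^2/B$. Since $\|h\|_2\le\sqrt2$, both $\|h^2-u\|_1$ and $\|h^2-\Pi_Du\|_1$ are $O(\xi^2/B)$. Hence
$$\begin{aligned}\int u\bar p\,d\Gamma=\int\Pi_Du\,d(\phi\hat g)&\ge\int h^2\,d(\phi\hat g)-O(\xi)\\&\ge\int\min(h^2,2)\,d\hat g_0-O(\xi)\\&\ge\int\min(h^2,2)\,dg_0-O(\xi)\ \ge\int u\,dg_0-O(\xi).\end{aligned}$$
The first two inequalities use Lemma 4.2. The third uses (4.2), uniformly in $\psi$. The last uses $g_0\le B\Gamma$ and $u\le2$.

Substituting the definition of $u$ gives
$$\int\psi\,d(Kg_0-p\Gamma)\le\|g-g_0\|/P+O(\xi).$$
This bounds the negative part of $p\Gamma-Kg_0$. Its integral is at most $\|g-g_0\|+\xi$, and the lemma follows. ∎

### 4.2 Undoing the smoothing

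**Lemma 4.5 (Extrapolation).** Let $P\le R\le1/\theta$. There are $O(\theta^{-6})$ explicit pairs $(c_l,\rho_l)$, indexed from $l=0$, with
$$\sum_lc_l=1,\qquad\sum_{l\ge1}|c_l|\le\frac1P,\qquad\sqrt{1-\rho_0^2}\le\theta,\qquad\sqrt{1-\rho_l^2}\ge\theta^{19}\ \text{ for all }l,$$
such that every Gaussian $F$ with $\mathrm{KL}(F\|\Gamma)\le R$ and $\mathrm{th}_W(F)\ge\theta$ satisfies
$$\Big\|\sum_lc_lU_{\rho_l}F-F\Big\|=O(\xi).$$

*Proof.* Let $j=\lceil\theta^{-6}\rceil$ and $N=2j+1$. For $0\le l<N$, put
$$\zeta_l=N^{-3}+\frac{2\pi l}N,\qquad\rho_l=\cos\zeta_l,\qquad c_l=\frac{\sin(N\zeta_l/2)}{N\sin(\zeta_l/2)} .$$
Trigonometric interpolation gives $\sum_lc_lQ(\rho_l)=Q(1)$ for every polynomial $Q$ of degree at most $j$. For $l\ge1$, the numerator of $c_l$ is at most $N^{-2}$ in absolute value and the denominator is at least $1$. Since $N$ is odd, $|\sin\zeta_l|\ge\sin\zeta_0$ for all $l$. The four listed properties follow.

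Under $F$, the law of $x_\perp$ given $x_W$ is $\mathcal N(\mu,\Sigma)$, where $\mu$ is affine in $x_W$ and $\Sigma\succeq\theta^2I$ is constant. By the chain rule, its expected KL divergence from the standard Gaussian is at most $R$. So $\|\Sigma-I\|_F=O(1/\theta)$ and $\mathbb E|\mu|^2\le2R$. By (2.2), $|\mu|=O(1/\theta)$ except with probability $\xi$. Fix such an $x_W$.

The operator $U_\rho$ maps the conditional law to $\mathcal N(\rho\mu,I+\rho^2(\Sigma-I))$. Diagonalize $\Sigma$, with eigenvalues $\lambda_i$, and put $s_i=1+\rho^2(\lambda_i-1)$. Let $\rho$ be complex and within distance $\kappa=c\theta^3$ of $[-1,1]$, where $c$ is a small absolute constant. Then $\Re s_i\ge\theta^2/2$ and $|\Im s_i|\le3\kappa|\lambda_i-1|$. The density is analytic in $\rho$ on this region. Completing the square shows that the integral of its modulus is
$$\prod_i\sqrt{\frac{|s_i|}{\Re s_i}}\exp\Big(\frac{(\mu_i\Im\rho)^2}{2\Re s_i}\Big)\le\exp\Big(\sum_i\frac{(\Im s_i)^2}{4(\Re s_i)^2}+\frac{\kappa^2|\mu|^2}{\theta^2}\Big)\le3 .$$

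So its integral against any $\psi$ with $|\psi|\le1$ is an analytic function of $\rho$ bounded by $3$. By Bernstein's approximation theorem (Trefethen, 2013, Theorem 8.2), such a function is within $O(\kappa^{-1}e^{-\kappa j/4})\le\xi$ of a polynomial of degree $j$ on $[-1,1]$. The interpolation formula therefore has error $O(\xi)$. Take the supremum over $\psi$ and average over $x_W$. ∎

### 4.3 Finding thin directions

**Lemma 4.6.** Given $h\in\mathcal P_D$, an efficient algorithm finds a subspace $W_h\perp W$ of dimension at most $12D^2$ such that the following holds with probability $1-\xi$. For every unit vector $b\perp W$ at distance at least $\lambda$ from $W_h$, and every set $S=\{x:|b\cdot x-\mu(x_W)|\le t\}$ with $\mu$ measurable,
$$\int_S|h|\,d\Gamma\le\frac{8t}\lambda\|h\|_1 .$$

*Proof.* All gradients are with respect to $x_\perp$. For an independent standard Gaussian $y\in W^\perp$, the function $\zeta\mapsto h(x_W,x_\perp\cos\zeta+y\sin\zeta)$ is a trigonometric polynomial of degree at most $D$. The $L_1$ norm of its derivative is at most $D$ times its own $L_1$ norm (Zygmund, 1959, Chapter X). Taking expectations and using rotation invariance gives $\sqrt{2/\pi}\,\mathbb E|\nabla h|\le D\|h\|_1$.

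Let $A=\mathbb E[\nabla h\nabla h^\top/|\nabla h|]$, where the integrand is zero if $\nabla h=0$. Then $\operatorname{tr}A\le2D\|h\|_1$. Put $j=12D^2$. By (4.1) and Chebyshev's inequality, we can efficiently estimate $A$ to within $\operatorname{tr}A/j$ in operator norm by sampling from $\Gamma$. Let $W_h$ be the span of the top $j$ eigenvectors of the estimate, or all of $W^\perp$ if that is smaller.

For a unit vector $v\perp W+W_h$ we have $v^\top Av\le3\operatorname{tr}A/j$. By Cauchy–Schwarz,
$$\|\partial_vh\|_1\le\sqrt{v^\top Av\cdot\operatorname{tr}A}\le\|h\|_1 .$$
Take $v$ along the component of $b$ orthogonal to $W_h$. Every line in direction $v$ stays in one cell and meets $S$ in an interval of length at most $2t/\lambda$. Applying Claim A.2 on each line bounds the integral by $(4t/\lambda)(\|h\|_1+\|\partial_vh\|_1)$. ∎

### 4.4 The algorithm

Put $B=e^{R^3}$, $\rho_*=\sqrt{1-\theta_L^{40}}$ and $K=U_{\rho_*}\mathsf C$. For $0\le m\le L$, take the pairs from Lemma 4.5 with $\theta=\theta_m$ and define
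$$V_m=\sum_lc_lU_{\rho_l/\rho_*}.$$
This operator preserves integrals and has norm at most $1+2/P$. Each of its terms adds noise of standard deviation at least $\theta_m^{20}$.

> **Algorithm 2: Learning near $\Gamma$**
>
> Start with $W=\{0\}$ and perform $4R^4$ rounds, each with fresh samples.
>
> 1. Obtain $p$ from Lemma 4.4, with $M=\lceil(r+1)B/\xi\rceil$.
> 2. Set $p_m=V_mp$ for $0\le m\le L$, and $p_{-1}=0$. Record the pair $(W,\ \hat f=p_L\Gamma)$.
> 3. Apply Lemma 4.6 to $h=p_L-p_m$ for each $-1\le m<L$. Add all the resulting subspaces to $W$.
>
> Return the pair recorded in a uniformly random round.

The degree $D$ does not depend on $W$. So $\dim W$ stays moderate and the algorithm is efficient.

**Proof of Theorem 4.1.** By Lemma 2.2(2), $\|(F_i-B\Gamma)_+\|\le\xi$. Apply Lemma 4.4 with $g_0=\min(\sum_ig_i,B\Gamma)$, which is within $\xi$ of $\sum_ig_i$. All calls to Lemmas 4.4 and 4.6 succeed except with negligible probability. Assume that they do. This gives the first claim.

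Let $W$ and $W'$ be the subspaces at the start and end of a round. Call the round *stalled* if, for every $i$, the KL divergence between the marginals of $F_i$ and $\Gamma$ increases by less than $1/4$ from $W$ to $W'$. These divergences never decrease and are at most $R$. So all but $4kR$ rounds are stalled, and it suffices to prove the second claim in a stalled round.

*Choosing a scale.* In the multiplicative regime, choose $m\in\{0,\dots,k\}$ such that no $\mathrm{th}_W(F_i)$ lies in $[\theta_{m+1},\theta_m)$. In the additive regime, take $m=-1$. Put $\theta=\theta_{m+1}$ and
$$I_1=\{i\in I:\mathrm{th}_W(F_i)\ge\theta\},\qquad J_1=J\cup(I\setminus I_1),\qquad f_1=\sum_{I_1}w_iF_i,\qquad\nu=\sum_{J_1}g_i .$$
Also put
$$\Delta=\|e\|+\sum_{i\notin I\cup J}\|g_i\|+\sum_{I_1}(w_i-\|g_i\|),\qquad\tau=\Delta+\|\nu\| .$$
Lemma 4.4 gives
$$p\Gamma=Kf_1+K\nu+\bar e,\qquad\|\bar e\|\le(1+2/P)\Delta+\mathrm{negl}.\tag{4.3}$$
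By Claim A.3, $\|\mathsf CF_i-F_i\|=O(\xi)$. With Lemma 4.5, this gives $\|V_LKf_1-f_1\|\le\mathrm{negl}$.

*The thin components lie in slabs.* Let $\rho_0$ be the node of index $0$ used for $V_L$. For $i\in J_1$, choose a unit vector $b_i\perp W$ along which $F_i$ has conditional standard deviation less than $\theta$. Set
$$S_i=\big\{x:\ |b_i\cdot x-\rho_0\,\mathbb E_{F_i}[b_i\cdot x\mid x_W]|\le P\theta\big\},\qquad S=\bigcup_{i\in J_1}S_i .$$
Under $U_{\rho_0}F_i$, the conditional standard deviation along $b_i$ is at most $\sqrt2\theta$. So $U_{\rho_0}F_i$ has negligible mass outside $S_i$. Since $g_i\le w_iF_i$, the same holds for $U_{\rho_0}\mathsf Cg_i$.

Let $\nu'$ be the restriction of $U_{\rho_0}\mathsf C\nu$ to $S$. The other terms of $V_L$ have total weight at most $1/P$. Thus (4.3) yields
$$\hat f-f_1=\nu'+e',\qquad\|\nu'\|\ge\|\nu\|-\mathrm{negl},\qquad\|e'\|\le\Delta+O(\tau/P)+\mathrm{negl}.$$
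Using the identity $|y|=2y_+-y$ on $S$, we obtain
$$\|\hat f-f_1\|+\|\nu'\|\le\|e'\|+2\int_S(\hat f-f_1)_+ .\tag{4.4}$$

*The excess on the slabs is small.* Let $h=p_L-p_m$, so that
$$(\hat f-f_1)_+\le|h|\Gamma+(p_m\Gamma-f_1)_+.$$

In the additive regime, the second term is zero and $\|h\|_1\le O(\|g\|)+\mathrm{negl}$.

In the multiplicative regime, every $i\in I_1$ has $\mathrm{th}_W(F_i)\ge\theta_m$. So, up to a negligible error, $p_m\Gamma-f_1=V_m(K\nu+\bar e)$. This gives $\|h\|_1\le O(\tau)+\mathrm{negl}$. Moreover, each term of $V_m$ sends any given point into $S$ with probability at most $kP\theta/\theta_m^{20}\le1/P$. So the second term has mass $O(\tau/P)+\mathrm{negl}$ on $S$.

It remains to bound $\int_S|h|\,d\Gamma$. Suppose that some $b_i$ were within distance $1/R$ of $W'$. The covariance of $F_i$ has norm $O(R)$. So the normalized projection of $b_i$ onto $W'$, which is orthogonal to $W$, would have conditional standard deviation at most $1/2$ given $x_W$. By the chain rule and data processing, the marginal KL divergence would increase by at least $\frac12(\frac14-1+\log4)>\frac14$. This is impossible in a stalled round. Hence Lemma 4.6 gives
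$$\int_S|h|\,d\Gamma\le8kPR\theta\|h\|_1\le\|h\|_1/P.$$

*Conclusion.* Substituting in (4.4),
$$\|\hat f-f_1\|+\|\nu\|\le\Delta+O\big((\Delta+\|\nu\|+\chi\|g\|)/P\big)+\mathrm{negl}.$$
Absorb the term $O(\|\nu\|/P)$ into the left side. Then add $\sum_{I\setminus I_1}(w_i-\|g_i\|)$ to both sides and apply the triangle inequality. ∎

## 5 Agnostic private learning of GMMs

### 5.1 Short lists of coarse approximations

The list in Theorem 2.3 is too long for our purposes. We shorten it by letting the data points vote.

**Lemma 5.1.** Let $F$ be the Gaussian in Theorem 2.3. From the same input, in time $n^{\mathrm{poly}(1/a)}$, one can output $\mathrm{poly}(1/a)$ Gaussians. With probability at least $0.98$, one of them, $G'$, satisfies $\mathrm{KL}(F\|G')\le\mathrm{poly}(1/a)$.

*Proof.* Let $\mathcal L$ consist of the nonsingular Gaussians returned by Theorem 2.3. Say that $G\in\mathcal L$ *beats* a sublist at $y\in Y$ if $G(y)>G'(y)$ for every $G'$ in the sublist.

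Put $t=\lceil4/a\rceil$. If $G$ and the entries of a $t$-tuple are drawn independently from one distribution on $\mathcal L$, then $G$ beats the tuple at $y$ with probability at most $1/(t+1)$. By the minimax theorem, there is a random $t$-tuple that each fixed $G$ beats on an expected fraction at most $1/(t+1)$ of $Y$. That fraction exceeds $a/2$ with probability less than $1/2$.

Take the union of $\lceil\log_2|\mathcal L|\rceil+1$ independent such tuples. With positive probability, no $G$ beats it on more than $an/2$ points. Find a sublist $\mathcal L'$ of at most this size with this property by exhaustive search, and output it.

With probability $0.99$, some $G\in\mathcal L$ has $\mathrm{KL}(F\|G)\le\mathrm{poly}(1/a)$. Then, for some $G'\in\mathcal L'$, at least $an/(2|\mathcal L'|)$ of the original samples lie in $\{G\le G'\}$. Sets defined by a quadratic inequality have VC dimension $O(d^2)$. So, except with probability $0.01$,
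$$F(\{G\le G'\})\ge a/(4|\mathcal L'|).$$
Lemma 2.2(2) now gives $F(\{F\le e^{\mathrm{poly}(1/a)}G'\})\ge a/(8|\mathcal L'|)$. Apply Lemma 2.2(3). ∎

### 5.2 The non-private learner

**Theorem 5.2.** There is an efficient algorithm that always returns an $H$-explicit function $q$, where $\log H$ is moderate and independent of the data. For every distribution $g$ and every $f\in k\text{-mix}(\mathcal G_d)$, with probability $1-O(1/P)$,
$$d_{TV}(q,f)\le\big(1+O(1/P)\big)d_{TV}(g,f)+O(\chi/P)+O(e^{-P/2}).$$

The algorithm maintains a list $\mathcal R$ of *reference* Gaussians. In each phase it clusters them and runs Algorithm 2 on each cluster. It then looks for new references among the unexplained points. We will show that either the estimate is good, or a new component is likely to acquire a nearby reference.

**Parameters.** The algorithm calls Lemma 5.1 $O(P^4)$ times, with $a=1/(2P^2)$. Choose an integer $R_0=P^{O(1)}$ that exceeds $P$, the KL bound in that lemma, and the total number of references. Put
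$$R_{\ell+1}=R_\ell^{50},\qquad B_\ell=e^{R_\ell^3},\qquad\bar R=R_{L+1}.$$

Join two references if $\int\sqrt{GG'}\ge e^{-\bar R^4}$, and call the connected components *clusters*. For a cluster $c$, let $\Gamma_c$ be the Gaussian whose mean and covariance are the averages of those in $c$. Let $\Omega_c$ be the set of points at which the reference of largest density belongs to $c$, with ties broken by a fixed rule.

By Claim A.1 and Lemma 2.2(1), there is an integer $R'=\bar R^{O(1)}$, with $R'\ge\bar R$, such that for all $G\in c$ and all Gaussians $F$,
$$\mathrm{sp}(F|G)\le\bar R^3\ \Rightarrow\ \mathrm{sp}(F|\Gamma_c)\le R',\qquad\mathrm{KL}(F\|G)\le\bar R\ \Rightarrow\ \mathrm{th}(F|\Gamma_c)\ge e^{-R'}.\tag{5.1}$$

Put $R=(R')^3$ and $\sigma=e^{-3R'}$. In coordinates where $\Gamma_c$ is standard, let $\mathsf N_c$ replace $x$ by $\sqrt{1-\sigma^2}\,x+\sigma y$, with $y$ standard Gaussian. Finally, put $H=36R_0^2e^{2R^3}/\xi^3$.

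> **Algorithm 3: Learning an unrestricted GMM**
>
> Start with $\mathcal R=\{\mathcal N(0,I)\}$ and perform $kP$ phases. Steps 1 and 2 always use fresh samples.
>
> 1. *Estimate.* For each cluster $c$, run Algorithm 2 with $\Gamma_c$ and $R$ on the measure $\mathsf N_c(1_{\Omega_c}g)$. Call the result $(W_c,\hat f_c)$, and record $\hat f=\sum_c\hat f_c$.
> 2. *Filter.* Draw $n=d^{\text{moderate}}$ points from $g$. For each level $0\le\ell\le L$, cluster $c$ and $G\in c$, run Lemma 4.2 twice, with $G$ in place of $\Gamma$ and $B=B_\ell$:
>    - once with $W=\{0\}$ and $D=4R_\ell^4$;
>    - once with $W=W_c$, viewed as a space of linear functionals, $D=0$ and $M=\lceil(\dim W_c+1)B_\ell/\xi^2\rceil$.
>
>    Say that $G$ *rejects* a point if either of its weights is below $1/2$. Let $Y_\ell$ consist, for each $c$, of the points in $\Omega_c$ that every $G\in c$ rejects at level $\ell$.
> 3. *Extend.* For each $\ell$ and each power of two $n'$ with $\max(|Y_\ell|,\xi n)\le n'\le6n$, pad $Y_\ell$ arbitrarily to size $n'$. Apply Lemma 5.1 and add its output to $\mathcal R$.
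>
> Pick a phase uniformly at random. Return $q=\min(\hat f_+,H\bar\Gamma)$, where $\bar\Gamma$ is the uniform mixture of the $\Gamma_c$ in that phase.

We halt any subroutine that exceeds its time bound and substitute a default output. So $q$ is $H$-explicit on every input.

**Proof of Theorem 5.2.** Let $f=\sum_iw_if_i$ and $\eta=d_{TV}(f,g)$. Split $\min(f,g)$ among the components in proportion to $w_if_i$. This gives
$$g=e+\sum_ig_i,\qquad e\ge0,\qquad0\le g_i\le w_if_i,\qquad\|e\|=\sum_i(w_i-\|g_i\|)=\eta .$$

**Step I: Classifying the components.** Fix a phase, and let $\kappa_i=\min_{G\in\mathcal R}\mathrm{KL}(f_i\|G)$. In the multiplicative regime, choose $\ell\le k$ such that no $\kappa_i$ lies in $(R_\ell,R_{\ell+1}]$. In the additive regime, take $\ell=0$. Put
$$I=\{i:\kappa_i\le R_{\ell+1}\},\qquad u=\sum_{i\notin I}w_i .$$
Partition $I$ into sets $I_c$ according to the cluster of a reference attaining $\kappa_i$.

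Let $i\in I_c$, with nearest reference $G$. For $G'\notin c$ we have $G(\{G'\ge G\})\le\int\sqrt{GG'}\le e^{-\bar R^4}$. Lemma 2.2(2) therefore gives
$$f_i(\mathbb R^d\setminus\Omega_c)\le\xi+e^{\bar R^3}R_0e^{-\bar R^4}\le2\xi.\tag{5.2}$$
By (5.1), $\mathrm{sp}(\mathsf N_cf_i|f_i)\le\sigma^4e^{4R'}R'\le\xi^2$. So $\|\mathsf N_cf_i-f_i\|=O(\xi)$.

Call an index $i$ *local to $c$* if $\mathrm{sp}(f_i|G)\le\bar R^3$ for some $G\in c$. Every index in $I_c$ is local to $c$. For a local index, $\mathsf N_cf_i$ has spread at most $R'$ and thickness at least $\sigma$ relative to $\Gamma_c$. Hence $\mathrm{KL}(\mathsf N_cf_i\|\Gamma_c)\le R$.

Let $J_c$ be the set of indices $i\notin I$ that are local to $c$ and satisfy $\mathrm{th}_{W_c}(\mathsf N_cf_i)<\theta_L$. Theorem 4.1 accounts for these. The remaining mass outside $I$ is
$$z=\sum_{i\notin I}z_i,\qquad z_i=\sum_{c:\,i\notin J_c}g_i(\Omega_c).$$
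Let $\tau=u+\eta+e^{-P/2}$ in the multiplicative regime, and $\tau=1$ in the additive regime. Call the phase *quiet* if $z\le3\tau/P$.

**Step II: A quiet phase gives a good estimate.** For each $c$, apply Theorem 4.1 to the Gaussians $\mathsf N_cf_i$ and the measures $\mathsf N_c(1_{\Omega_c}g_i)$, for $i$ local to $c$. Treat the rest of the input as the arbitrary measure in that theorem. All these applications succeed with probability $1-O(1/P)$.

Use the sets $I_c,J_c$ and sum over $c$. Put $\eta_I=\sum_{i\in I}(w_i-\|g_i\|)$. By (5.2) and the bound on $\|\mathsf N_cf_i-f_i\|$,
$$\Big\|\hat f-\sum_{i\in I}w_if_i\Big\|+\sum_c\sum_{i\in J_c}g_i(\Omega_c)\le\big(1+O(1/P)\big)(\eta+\eta_I+z)+O(\chi/P)+\mathrm{negl}.$$
The double sum equals $u-z-(\eta-\eta_I)$. Therefore
$$\Big\|\hat f-\sum_{i\in I}w_if_i\Big\|+u\le\big(1+O(1/P)\big)(2\eta+2z)+O(\chi/P)+\mathrm{negl}.$$
In a quiet phase, substitute $z\le3\tau/P$ and absorb $O(u/P)$ into the left side. This gives
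$$\|\hat f-f\|\le\big(2+O(1/P)\big)\eta+O(\chi/P)+O(e^{-P/2}).$$

Since $|\int\hat f-1|$ is negligible, $d_{TV}(\hat f,f)\le\frac12\|\hat f-f\|+\mathrm{negl}$. Passing to $\hat f_+$ does not increase this distance. Truncation at $H\bar\Gamma$ removes mass at most $(R_0/H)\sum_c\|\hat f_c/\Gamma_c\|^2_{L_2(\Gamma_c)}\le\xi$. So $q$ satisfies the claimed bound.

**Step III: The filters reject the mass counted by $z$.** Condition on the subspaces $W_c$. Fix $i\notin I$, a cluster $c$ with $i\notin J_c$, and $G\in c$. We claim that one of the two function spaces used for $G$ at level $\ell$ contains a function $h\ge0$ with
$$\int h\,dG\le3\xi^2/B_\ell,\qquad f_i(\{h<1\})\le1/(R_0P).\tag{5.3}$$
Write $Q=R_\ell$. Since $\mathrm{KL}(f_i\|G)>Q^{50}$, Lemma 2.2(1) leaves two cases.

*Case 1: $\mathrm{sp}(f_i|G)>Q^{20}$.* Take coordinates in which $G$ is standard and $f_i=\mathcal N(\mu,\Sigma)$. The largest value of $(\mathbb E_{f_i}\psi)^2$ over quadratics $\psi$ of unit norm in $L_2(G)$ is
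$$1+|\mu|^2+\tfrac12\|\Sigma-I+\mu\mu^\top\|_F^2\ \ge\ \max\big(|\mu|^2,\tfrac12\|\Sigma-I\|_F^2\big)\ \ge\ Q^{20}/3 .$$
Take such a $\psi$, let $j=Q^4$, and put $h=(\psi/4j)^{2j}$. The moment inequality gives $\int h\,dG\le4^{-j}$. By (2.2), $f_i(\{h<1\})=O(Q^{-3})$. So (5.3) holds.

*Case 2: $\mathrm{sp}(f_i|G)\le Q^{20}$ and $\mathrm{th}(f_i|G)<t:=e^{-Q^{20}}$.* Here $i$ is local to $c$. Since $i\notin J_c$, we have $\mathrm{th}_{W_c}(\mathsf N_cf_i)\ge\theta_L$.

Take coordinates in which $\Gamma_c$ is standard. Choose $v$ so that $v\cdot x$ has standard deviation $1$ under $G$ and at most $t$ under $f_i$. By (5.1), $|v|\le e^{R'}$. So its standard deviation under $\mathsf N_cf_i$ is at most $t+\sigma|v|\le2t$. Decompose $v=v_W+v_\perp$ with respect to $W_c$. The thickness bound gives $|v_\perp|\le2t/\theta_L$.

The covariances of $f_i$ and $G$ have moderate norm, and $1/\theta_L$ is moderate. So $v_W\cdot x$ has standard deviation at least $1/2$ under $G$ and at most $e^Pt$ under $f_i$. Consider the slab
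$$\{x:|v_W\cdot(x-\mathbb E_{f_i}x)|\le e^{2P}t\}.$$
Its $f_i$-mass is at least $1-\xi^2$, and its $G$-mass is at most $2e^{2P}t\le\xi^2/B_\ell$.

Let $h$ be the indicator of the union of those cells of the second filter whose interiors meet the slab. By Claim A.3, the cells cut by the two boundary hyperplanes have $G$-mass at most $2\xi^2/B_\ell$. Again (5.3) holds.

By (5.3) and Lemma 4.2, $G$ rejects all but $12\xi n$ of the sample points with $h\ge1$.

**Step IV: Few phases are not quiet.** Suppose the phase is not quiet. Since $u\le\tau$, we have $\sum_{i\notin I}(z_i-w_i/P)\ge2\tau/P$. Fix $i\notin I$ with
$$z_i-w_i/P\ge2\tau/P^2.$$

Generate each point in the filtering step as follows. Draw a label $i'$ with probability $w_{i'}$, and a point from $f_{i'}$. Retain the point with probability $g_{i'}/(w_{i'}f_{i'})$. Otherwise replace it by a draw from $e/\eta$. The result has law $g$. For $n\ge\xi^{-3}$, the following statements hold except with negligible probability.

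- *At most $\tau n$ draws have label $i$.* This is trivial in the additive regime. Otherwise it follows from $w_i\le u$.
- *$|Y_\ell|\le\tau n$.* This is again trivial in the additive regime. In the multiplicative regime, each $i'\in I$ has a reference $G$ with $\mathrm{KL}(f_{i'}\|G)\le R_\ell$. Apply Lemma 4.2 with $g_0=\min(g_{i'},B_\ell G)$, which is within $\xi$ of $g_{i'}$. Together with (5.2), it shows that $Y_\ell$ contains only $\mathrm{negl}\cdot n$ retained points with label $i'$. The replaced points and the points with labels outside $I$ number at most $(u+\eta+\xi)n$.
- *$Y_\ell$ contains at least $\tau n/P^2$ retained points with label $i$.* Consider the points that lie in some $\Omega_c$ with $i\notin J_c$ and satisfy $h\ge1$ for the function $h$ of every $G\in c$. There are at most $R_0$ references, so this set has $g_i$-mass at least $z_i-w_i/P$. By Step III, all but $\mathrm{negl}\cdot n$ of the sample points in it belong to $Y_\ell$.

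Let $n'$ be the power of two in $[\tau n,2\tau n)$. Given the labels, the original draws with label $i$ are independent samples of $f_i$. For the analysis, extend them to $n'$ independent samples. The padded $Y_\ell$ shares at least $n'/(2P^2)$ points with this sample, so Lemma 5.1 applies.

Thus, with probability at least $0.9$, $\kappa_i$ drops from above $R_0$ to at most $R_0$. This can happen only once for each $i$. So the expected number of phases that are not quiet is at most $k/0.9$. The phase chosen at the end is therefore quiet with probability $1-O(1/P)$, and Step II completes the proof. ∎

### 5.3 The private learner

**Proof of Theorem 1.2.** Let $c>0$ be a small absolute constant.

For the first bound, use the multiplicative regime with $P=\lceil2^{C_0k}\log(1/\alpha)/\gamma\rceil$. For large $C_0$, the algorithm of Theorem 5.2 meets the hypothesis of Theorem 3.2 with parameters $c\gamma$ and $c\alpha$.

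For the second bound, use the additive regime with $P=\lceil C_0k/\alpha\rceil$, and take both parameters to be $c\alpha$.

In each case Theorem 3.2 gives the stated privacy and accuracy. The quantities $H$ and $1/\alpha$, the cost of the non-private learner, and the cost of evaluating its output are all $d^{\text{moderate}}$. This gives the two values of $\Lambda$. ∎

## 6 More on related work

Private learning of GMMs with polynomially many samples was established by Afzali, Ashtiani and Liaw (2024a), and the sample complexity was improved by Ashtiani, Majid and Narayanan (2024). Arbas, Ashtiani and Liaw (2023) give an efficient private algorithm for parameter estimation, under separation assumptions and without corruption.

Efficient agnostic learners for GMMs were known in one dimension (Chan et al., 2014a; Li and Schmidt, 2017). In high dimension, error linear in the corruption was known for a single Gaussian, either with identity covariance (Diakonikolas, Kane and Stewart, 2017) or under purely additive contamination (Diakonikolas et al., 2018).

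### 6.1 Discussion on the techniques

The closest algorithmic work is that of Chen and Kalavasis (2026). They also start from Theorem 2.3 and fit polynomials times reference Gaussians. They approximate square roots of density ratios and maximize likelihood on uncorrupted data. Lemma 4.3 instead approximates square roots of arbitrary smoothed test functions, which is what controls the corruption. Alternating between clustering and the isolation of thin components is also a feature of Bakshi et al. (2022).

Lemma 4.2 is a variant of the polynomial filters of Diakonikolas, Kane and Stewart (2018) and Klivans et al. (2025). Extracting directions from the gradient of a polynomial appears in Diakonikolas et al. (2021). Growing a subspace by conditioning on a grid appears in Diakonikolas et al. (2025). The gradient bound in Lemma 4.6 is the Maurey–Pisier rotation argument, as used by Eskenazis and Ivanisvili (2020). The minimax argument in Lemma 5.1 comes from the stable lotteries of Cheng et al. (2019).

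Section 3 follows the plan of Afzali et al. (2026): learn on batches, release synthetic samples, and learn again. Their basic sampler uses correlated sampling, following Ghazi, Kumar and Manurangsi (2021). We use a trimmed mean, which is efficient for explicit functions and loses only a factor $1+O(\gamma)$.

## References

- M. Afzali, H. Ashtiani, A. Bie, G. Kamath, P. Liu, A. Mouzakis, V. Singhal. Actually, all learnable distribution classes are privately learnable. arXiv:2610.28878, 2026.
- M. Afzali, H. Ashtiani, C. Liaw. Mixtures of Gaussians are privately learnable with a polynomial number of samples. ALT, 2024a.
- M. Afzali, H. Ashtiani, C. Liaw. Agnostic private density estimation for GMMs via list global stability. arXiv:2407.04783, 2024b.
- J. Arbas, H. Ashtiani, C. Liaw. Polynomial time and private learning of unbounded Gaussian mixture models. ICML, 2023.
- H. Ashtiani, S. Ben-David, N. Harvey, C. Liaw, A. Mehrabian, Y. Plan. Near-optimal sample complexity bounds for robust learning of Gaussian mixtures via compression schemes. JACM, 2020.
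- H. Ashtiani, M. Majid, S. Narayanan. Sample-efficient private learning of mixtures of Gaussians. NeurIPS, 2024.
- A. Bakshi, I. Diakonikolas, H. Jia, D. Kane, P. Kothari, S. Vempala. Robustly learning mixtures of $k$ arbitrary Gaussians. STOC, 2022.
- O. Bousquet, D. Kane, S. Moran. The optimal approximation factor in density estimation. COLT, 2019.
- A. Carbery, J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. Math. Res. Lett., 2001.
- S. Chan, I. Diakonikolas, R. Servedio, X. Sun. Efficient density estimation via piecewise polynomial approximation. STOC, 2014a.
- S. Chan, I. Diakonikolas, R. Servedio, X. Sun. Near-optimal density estimation in near-linear time using variable-width histograms. NeurIPS, 2014b.
- S. Chen, A. Kalavasis. Learning Gaussian mixture models using PSD density fitting. arXiv:2612.38154, 2026.
- Y. Cheng, Z. Jiang, K. Munagala, K. Wang. Group fairness in committee selection. EC, 2019.
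- I. Diakonikolas, G. Iakovidis, D. Kane, N. Zarifis. Robust learning of multi-index models via iterative subspace approximation. 2025.
- I. Diakonikolas, G. Kamath, D. Kane, J. Li, A. Moitra, A. Stewart. Robustly learning a Gaussian: getting optimal error, efficiently. SODA, 2018.
- I. Diakonikolas, D. Kane, V. Kontonis, C. Tzamos, N. Zarifis. Agnostic proper learning of halfspaces under Gaussian marginals. COLT, 2021.
- I. Diakonikolas, D. Kane, A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. FOCS, 2017.
- I. Diakonikolas, D. Kane, A. Stewart. Learning geometric concepts with nasty noise. STOC, 2018.
- C. Dwork, K. Kenthapadi, F. McSherry, I. Mironov, M. Naor. Our data, ourselves: privacy via distributed noise generation. EUROCRYPT, 2006.
- A. Eskenazis, P. Ivanisvili. Dimension independent Bernstein–Markov inequalities in Gauss space. J. Approx. Theory, 2020.
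- Q. Geng, W. Ding, R. Guo, S. Kumar. Tight analysis of privacy and utility tradeoff in approximate differential privacy. AISTATS, 2020.
- B. Ghazi, R. Kumar, P. Manurangsi. User-level differentially private learning via correlated sampling. NeurIPS, 2021.
- M. Ivkov, P. Kothari. List-decodable covariance estimation. arXiv:2206.10942, 2022.
- S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.
- A. Klivans, K. Stavropoulos, K. Tian, A. Vasilyan. The power of iterative filtering for supervised learning with (heavy) contamination. 2025.
- J. Li, L. Schmidt. Robust and proper learning for mixtures of Gaussians via systems of polynomial inequalities. COLT, 2017.
- A. Liu, A. Moitra. Learning GMMs with nearly optimal robustness guarantees. COLT, 2022.
- L. N. Trefethen. *Approximation Theory and Approximation Practice*. SIAM, 2013.
- A. Zygmund. *Trigonometric Series*. Cambridge University Press, 1959.

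## A Additional facts

**Proof of Lemma 2.2.** Use the coordinates of Definition 2.1, and let $\lambda_i$ be the eigenvalues of $\Sigma$. Then
$$2\,\mathrm{KL}(F\|G)=|\mu|^2+\sum_i(\lambda_i-1-\log\lambda_i).$$
The function $\lambda-1-\log\lambda$ is $\Omega(\min\{|\lambda-1|,(\lambda-1)^2\})$ and is at least $\log(1/\lambda)-1$. It is also $O((\lambda-1)^2(1+\log_+(1/\lambda)))$. This proves (1).

If the spread is at most $1/4$, the last bound and Pinsker's inequality give (4). Otherwise (4) is trivial.

Under $F$, the function $h=\log(F/G)$ is a quadratic with mean $\mathrm{KL}(F\|G)$ and variance $\mu^\top\Sigma\mu+\frac12\|\Sigma-I\|_F^2$. In (2), its $L_2(F)$ norm is therefore $O(R)$, and (2.2) applies.

For (3), note that $F(\{h<-R\})\le e^{-R}\le1/(2R)$. So $F(\{|h|\le R\})\ge1/(2R)$, and (2.2) gives $\|h\|_{L_2(F)}=O(R^3)$. ∎

**Claim A.1.** Suppose $s$ Gaussians form a connected graph in which adjacent pairs satisfy $\int\sqrt{GG'}\ge e^{-\Theta}$, with $\Theta\ge1$. Let $\Gamma$ have their average mean and average covariance. For each $G$ among them and every Gaussian $F$,
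$$\mathrm{sp}(F|\Gamma)\le2s^2\mathrm{sp}(F|G)+16s^4\Theta,\qquad\mathrm{th}(F|\Gamma)\ge e^{-3s\Theta}\,\mathrm{th}(F|G).$$

*Proof.* Make $\Gamma$ standard. For adjacent $G=\mathcal N(\mu,\Sigma)$ and $G'=\mathcal N(\mu',\Sigma')$, let $t_i$ be the eigenvalues of $(\Sigma+\Sigma')^{-1}(\Sigma-\Sigma')$. Direct integration gives
$$-4\log\int\sqrt{GG'}=(\mu-\mu')^\top(\Sigma+\Sigma')^{-1}(\mu-\mu')+\sum_i\log\frac1{1-t_i^2}.$$
Since $\Sigma+\Sigma'\preceq sI$, we obtain
$$|\mu-\mu'|^2\le4s\Theta,\qquad\|\Sigma-\Sigma'\|_F^2\le4s^2\Theta,\qquad\Sigma'\preceq4e^{4\Theta}\Sigma.$$
Following paths and averaging gives $\mathrm{sp}(G|\Gamma)\le8s^4\Theta$ and $\mathrm{th}(G|\Gamma)\ge e^{-3s\Theta}$. The bounds for $F$ follow from $\Sigma\preceq sI$, the triangle inequality, and $\mathrm{th}(F|\Gamma)\ge\mathrm{th}(F|G)\,\mathrm{th}(G|\Gamma)$. ∎

**Claim A.2.** Let $\varphi$ be the standard normal density. Every continuously differentiable $h$ on $\mathbb R$ satisfies $\sup|h|\varphi\le2\int(|h|+|h'|)\varphi$.

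*Proof.* By symmetry, take $t\ge0$. For $t'\in[0,1]$ and every $y$ between $t$ and $t'$, we have $\varphi(t)\le2\varphi(y)$. Hence $|h(t)|\varphi(t)\le2|h(t')|\varphi(t')+2\int|h'|\varphi$. Integrate over $t'$. ∎

**Claim A.3.** Use the cells of Section 4.1.

1. For every Gaussian $F$, $\|\mathsf CF-F\|\le2\|(F-B\Gamma)_+\|+2rB/M$.
2. The cells whose interiors meet a given hyperplane with normal in $W$ have total $\Gamma$-mass at most $r/M$.

*Proof.* On any line, $\min(F/\Gamma,B)$ has at most two monotone pieces, so its variation is at most $2B$. Averaging one coordinate over $M$ intervals of equal mass therefore changes it by at most $2B/M$ in $L_1(\Gamma)$. The operator $\mathsf C$ is a product of $r$ such averagings, each a contraction. This proves (1).

For (2), reflect the axes so that the normal has nonnegative coordinates. Index the cells by $[M]^r$ and partition them into at most $rM^{r-1}$ chains in the direction $(1,\dots,1)$. The hyperplane meets the interior of at most one cell in each chain. ∎
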